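# Nonparametric Regression When Almost Every Observation Is an Outlier: Minimax Rates under Design-Independent Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many mean shift outliers univariate nonparametric regression can tolerate when the shifts are unrelated to the covariates. The design is i.i.d. uniform, the regression function is Hölder of order $\beta>1$, and the errors have an unknown law with variance at most $\sigma^2$. All but $k$ of the $n$ responses carry arbitrary fixed shifts. For estimating the function up to an additive constant, we show that the minimax squared error has order
$$\min\Big\{1,\ \big[\,n(\sigma^2+k^{-2\beta})/k^2\,\big]^{2\beta/(2\beta+1)}\Big\}.$$
The bounds match up to constants, except for a logarithmic gap when both $k\ge n/\mathrm{polylog}(n)$ and $\sigma\le n^{-\beta}\mathrm{polylog}(n)$. Consistent estimation is possible if and only if $k\gg\sigma\sqrt n+n^{1/(2\beta+2)}$. Thus, for fixed $\sigma>0$, the classical rate survives any fixed proportion of outliers below one. Without noise and with $\beta=2$, the number of clean observations need only grow faster than $n^{1/6}$. A polynomial-time estimator that knows neither $k$ nor $\sigma$ attains the rate up to a logarithmic factor, which is absent when $\sigma\ge k^{-\beta}(\log n)^{\beta+1/2}$.

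## 1 Introduction

Gross errors often belong to the subject being measured and have nothing to do with that subject's covariate. Examples are a miscalibrated instrument and an unrecorded trait in a randomized experiment. The mean shift model describes them by giving each subject its own parameter (She and Owen, 2011). Its nonparametric form is
$$y_i=f(x_i)+\gamma_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where subject $i$ is an outlier if $\gamma_i\neq0$. Mateos and Giannakis (2012) and Kong, Bondell and Shen (2018) fitted (1) by penalized least squares. The latter authors stated an oracle property: with Gaussian errors, a twice differentiable $f$ is estimated at the usual rate $n^{-2/5}$ if there are $o(n^{3/5}/\log n)$ outliers. They assumed fewer than $n/2$ outliers for identifiability. Their simulations, however, shift 10 or 20 percent of randomly chosen subjects in one direction, far outside the range of their theorem.

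In this paper, we ask how far the oracle property extends and what replaces it afterwards. We treat the $\gamma_i$ as fixed parameters and the design as random. The restrictions $n^{3/5}$ and $n/2$ then turn out to concern only one number, the level of $f$. The shape of $f$, meaning $f$ up to an additive constant, can be estimated when nearly every observation is an outlier. For a uniform design and Hölder smoothness $\beta>1$, we find its minimax rate for every number $k$ of clean observations and every noise level $\sigma$, apart from a logarithmic gap in one corner. Ignorance of the outliers multiplies the squared error rate of a clean sample of size $k$ by $(n/k)^{2\beta/(2\beta+1)}$, until that rate reaches one.

Most minimax theory for robust nonparametric regression lets the contamination depend on the design (Du et al., 2018; Zhao and Wan, 2024; Moradi et al., 2025; Li and Neykov, 2026). A fixed proportion of such outliers rules out consistency. Design-independent, or oblivious, outliers have mainly been studied in linear models (Tsakonas et al., 2014; Bhatia et al., 2017). In dimension $d$, d'Orsi, Novikov and Steurer (2021) obtained the optimal squared error $\sigma^2dn/k^2$ with Huber's estimator. Without noise, $k\asymp d$ clean observations permit exact recovery, although there is evidence of a computational barrier in high dimensions (Diakonikolas et al., 2025).

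Our problem differs from these linear problems in three ways. First, Huber's estimator relies there on a centered design or symmetric errors, and we have neither. Second, the risk does not vanish with $\sigma$. The interpolation error $k^{-\beta}$ acts as noise and is amplified by the factor $n/k$. Third, the resulting threshold $n^{1/(2\beta+2)}$ is reached in polynomial time, up to a logarithm.

The closest nonparametric work is that of Arias-Castro, Donoho and Huo (2006), who detect a smooth curve carrying $n^{1/(\beta+1)}$ points in uniform clutter. Our algorithm borrows their search through a graph of local pieces, developed further by Arias-Castro, Efros and Levi (2010). It is also related to modal regression (Chen et al., 2016). In (1), however, the clutter is arbitrary and moves with $f$. It may contain many parallel curves between which an estimate can slip. It may also hide the clean observations completely, in which case $f$ must be estimated from the outliers themselves.

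Section 2 constructs the estimator, and Section 3 states the main results. Section 4 treats the level of $f$ and unknown smoothness. Section 5 lists open points. Section 6 contains the proofs.

## 2 Methodology

Fix $\beta>1$ and $n\ge3$. Put $p=\lceil\beta\rceil-1$, $\theta=2\beta/(2\beta+1)$ and $L=\log n$. Let $\mathcal H_\beta$ consist of the functions on $[0,1]$ with
$$|f^{(j)}|\le1\quad(1\le j\le p),\qquad |f^{(p)}(x)-f^{(p)}(x')|\le|x-x'|^{\beta-p}.$$
Other radii follow by rescaling $y$. Write $d(g,f)=\inf_{c\in\mathbb R}\|g-f-c\|_2$ and $\operatorname{osc}g=\sup g-\inf g$. Positive constants $c,C$ depend only on $\beta$. We call $\eta_i=\gamma_i+\epsilon_i$ the *offsets*.

Let $K$ be the centered cubic B-spline. It is twice continuously differentiable, is supported on $[-2,2]$, takes values in $[0,2/3]$, and is at least $1/6$ on $[-1,1]$. The offsets have the smoothed profile
$$F_w(a)=\sum_iK(a-\eta_i/w).$$
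Near any $x$, the responses have this same profile, translated by $f(x)$. We look for a width $w$ at which the profile has a steep flank, and we follow one level set on that flank across $[0,1]$.

A *triple* $\tau=(w,m,\nu)$ consists of integer powers of two with $1\le m\le n$ and $\nu\le1$. Its entries represent the width, height and relative slope of a flank. Define
$$J=\lceil(m/w^2)^{1/(2\beta+1)}\rceil,\quad h=1/J,\quad \zeta=(mh)^{-1/2},\quad \rho(\tau)=\nu^{-3}(n/m)^{3/5}(w^2/m)^\theta .$$
For a large constant $A=A(\beta)$, call $\tau$ *eligible* if $\rho(\tau)\le1$ and $mh\ge A^3\nu^{-p-3}L$.

Divide $[0,1]$ into $J$ equal cells $I_j$, and each cell into $\lceil A\nu^{-p-1}\rceil$ equal subcells. Let $t\in[0,1]$ be the local coordinate on a cell. A *lattice polynomial* is $\sum_{l=0}^pb_lt^l$, where $b_l\in(w/n)\mathbb Z$, $|b_l|\le1$ for $l\ge1$, and $\min_i|b_0-y_i|\le3w+1$. Let $\phi=(1,\phi_1,\dots,\phi_p)$ be the orthonormal polynomials on $[0,1]$, and let $e=(1,0,\dots,0)$. Set
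$$S_I(g)=\frac1{|I|}\sum_{x_i\in I}K'\Big(\frac{g(x_i)-y_i}{w}\Big),\qquad T_j(g)=\frac1h\sum_{x_i\in I_j}K\Big(\frac{g(x_i)-y_i}{w}\Big)\phi(t_i).$$

The procedure has three steps.

1. An eligible triple *passes the screen* if the first coordinate of $T_1(P)$ is at most $3m$ for every lattice polynomial $P$.

2. For such a triple, let $g$ be a lattice polynomial on each cell, and let $z\in\{0,\dots,n\}$. Call $(\tau,g,z)$ *admissible* if
   - (i) the jumps of $g$ are at most $\nu w/A$;
   - (ii) $S_I(g)\ge\nu m$ on every subcell $I$;
   - (iii) $|T_j(g)-ze|\le Am\zeta\sqrt L$ for every $j$.

3. Among all admissible choices, let $(\hat\tau,\hat g,\hat z)$ minimize
$$\Lambda=\rho(\tau)+\Big(\frac w{\nu m}\Big)^2h\sum_j|T_j(g)-ze|^2.\tag{2}$$
Put $\hat f=\hat g$ if $d(\hat g,0)\le2$, and $\hat f=0$ otherwise. Put $\hat W=C_*\sqrt{\rho(\hat\tau)L}$ for a large constant $C_*(\beta)$. If nothing is admissible, put $\hat f=0$ and $\hat W=C_*\sqrt L$.

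There are $O(L^3)$ eligible triples and at most $n^C$ lattice polynomials. For fixed $(\tau,z)$, minimizing (2) is a shortest path problem with one layer per cell. The procedure therefore takes polynomially many arithmetic operations.

## 3 Asymptotic Theories

We use the following conditions.

**(A1)** The $x_i$ are i.i.d. uniform on $[0,1]$ and independent of the offsets.

**(A2)** $f\in\mathcal H_\beta$ with $\beta>1$.

**(A3)** The fixed vector $\gamma$ has at least $k\ge1$ zero entries. The $\epsilon_i$ are i.i.d. with mean zero and variance at most $\sigma^2$, where $\sigma\ge0$.

Condition (A1) prevents the outliers from being aimed at a region of the design. Condition (A3) places no restriction on their signs or sizes. Define
$$r=\min\Big\{1,\Big[\frac{n(\sigma^2+k^{-2\beta})}{k^2}\Big]^\theta\Big\},\qquad r_+=\min\Big\{1,\Big[\frac{n(\sigma^2+k^{-2\beta}L^{2\beta+1})}{k^2}\Big]^\theta\Big\}.$$

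**Theorem 1.** *Assume (A1) and (A2). Suppose either that (A3) holds, or that the offsets are fixed numbers of which at least $k$ lie in an interval of length $\sigma$. Then*
$$E\,d^2(\hat f,f)\le Cr_+ .$$
*Moreover, $\operatorname{osc}(\hat f-f)\le\hat W\le CL\sqrt{r_+}$ with probability at least $1-Cn^{-2\beta}$.*

Every vector of offsets satisfies the second hypothesis with $k=1$. Hence $\hat W$ gives a confidence band for the shape that is valid under (A1) and (A2) alone.

Let $R(n,k,\sigma)=\inf_{\tilde f}\sup E\,d^2(\tilde f,f)$, where the supremum runs over all $f$, $\gamma$ and error laws satisfying (A1)–(A3).

**Theorem 2.** *For all $1\le k\le n$ and $\sigma\ge0$,*
$$c\,r\ \le\ R(n,k,\sigma)\ \le\ C\min\{r_+,\ r+k^{-2\beta}L^C\}.$$
*Consequently:*

*(a) $R\asymp r$ whenever $\sigma\ge k^{-\beta}L^{\beta+1/2}$ or $k\le n/L^{C'}$, for a constant $C'(\beta)$.*

*(b) As $n\to\infty$, $R\to0$ if and only if $k/(\sigma\sqrt n+n^{1/(2\beta+2)})\to\infty$.*

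*If the errors are known to be $N(0,\sigma^2)$, the lower bound holds with $\sigma^2/\log(en/k)$ in place of $\sigma^2$.*

Parts (a) and (b) follow from the bounds because $(nk^{-2\beta-2})^\theta=(n/k)^\theta k^{-2\beta}$. For fixed $\sigma>0$, the outlier-free rate $n^{-\theta}$ is retained exactly when $k\asymp n$, and this is also true for Gaussian errors. For $\beta=2$, $\sigma=0$ and $k\le n/L^{C'}$, the risk has order $\min\{1,(n/k^6)^{4/5}\}$.

The exponent has a simple explanation. The clean observations become invisible once the surrounding outliers have density $k^{\beta+1}$ per unit area. Keeping this density, the outliers can spread over a vertical range of only $n/k^{\beta+1}$. They then act as ordinary noise of that size, which averages out when it is much smaller than $\sqrt n$. Section 6 shows that this arrangement is least favourable.

## 4 Extension

The level of $f$ is not identifiable when $k\le n/2$. With a clean majority it can be estimated separately.

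**Corollary 1.** *Assume (A1)–(A3) with $N(0,1)$ errors, and suppose there are $s\le\alpha n$ outliers for a fixed $\alpha<1/2$. There is an estimator with $\|\tilde f-f\|_2=O_p(n^{-\beta/(2\beta+1)}+s/n)$.*

*Proof.* Split the sample at random into halves and compute $\hat f$ from the first. On the second, solve $\sum\tanh(y_i-\hat f(x_i)-\hat c)=0$, and put $\tilde f=\hat f+\hat c$. Let $t=\int(\tilde f-f)$. Since $\tanh$ is bounded, monotone and Lipschitz, the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$|E_\epsilon\tanh(\epsilon-t)|\le s/(n-s)+O_p\big(n^{-1/2}+d(\hat f,f)\big).$$
The left side increases from 0 to 1 with $|t|$ and has positive slope at zero. Now apply Theorem 1. ∎

For $\beta=2$, this gives the oracle rate for the whole function when $s=O(n^{3/5})$. Kotekal and Gao (2024) show that the minimax error for constant $f$ has order $s/(n\sqrt{\log(es^2/n)})$ when $\sqrt n<s\le n/4$. So the level alone forces this restriction, up to a factor $\sqrt{\log n}$.

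The bands also give adaptation to smoothness, by the method of Lepski (1990).

**Corollary 2.** *Under the hypotheses of Theorem 1, suppose that $\beta$ is known only to lie in $[\beta_0,\beta_1]\subset(1,\infty)$. One estimator satisfies $\operatorname{osc}(\tilde f-f)\le CL\sqrt{r_+}$ with probability at least $1-C/n$, where $C$ depends only on $\beta_0,\beta_1$.*

*Proof.* Compute the bands $\{g:\operatorname{osc}(g-\hat f)\le\hat W\}$ on a grid of exponents starting at $\beta_0$ with spacing $1/L$. Intersect them in increasing order for as long as the intersection is nonempty, and choose a member. The classes $\mathcal H_\beta$ are nested, and the constants in Section 6.1 are uniform on $[\beta_0,\beta_1]$. With the stated probability, all bands with exponent at most $\beta$ therefore contain $f$. The last of them has the required width, since changing $\beta$ by $1/L$ changes $r_+$ by a bounded factor. ∎

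## 5 Discussion

When the shifts are independent of the design, the shape of a regression function has no breakdown at one half. Three points remain open. Our bounds differ by a power of $\log n$ when both conditions in Theorem 2(a) fail. The estimator that removes the logarithm from $r_+$ uses $k$ and $\sigma$, and we make no computational claim for it. We have not treated $\beta\le1$ or several covariates. The procedure of Section 2 is also a theoretical one: its running time is a polynomial of high degree, and we have not tested it numerically.

## 6 Proofs

### 6.1 Proof of Theorem 1

Under (A3), at least $k/2$ offsets lie in $[-2\sigma,2\sigma]$ with probability at least $1-e^{-k/8}$. Also $e^{-k/8}\le Cn^{-2\beta}$ unless $r_+=1$. The loss is at most 9 and $r_+\ge n^{-2\beta}$, so it suffices to treat fixed offsets.

In Steps 1 and 2, generic constants do not depend on $A$. Every eligible triple satisfies
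$$n^{-\beta}\le w\le\sqrt n,\quad h^\beta\le w\zeta,\quad \zeta\sqrt L\le A^{-3/2}\nu^2,\quad \frac{w^2\zeta^2}{\nu^2}\le2\nu\Big(\frac mn\Big)^{3/5}\rho(\tau).\tag{3}$$
Write $F=F_w$ and $M=M_w=\max F$. An interval of length $2w$ holds at most $6M$ offsets, so $|F'|+|F''|\le CM$.

Let $f_j$ be the Taylor polynomial of $f$ of degree $p$ at the left end of $I_j$. Then $|f-f_j|\le w\zeta$ on $I_j$. If $F(a)>0$, rounding the coefficients of $f_j+wa$ towards zero gives a piecewise lattice polynomial $g_a$ with $|g_a-f-wa|\le Cw\zeta$.

**Step 1: concentration.** For fixed $g$, put $u=(g-f)/w$. Then $ES_I(g)$ is the average of $F'(u)$ over $I$, and $ET_j(g)$ is the average of $F(u)\phi$ over $I_j$.

Lattice polynomials have $b_0$ within $3w+2$ of some $f(0)+\eta_i$, so they belong to a deterministic set of size $n^C$. By Bernstein's inequality there is an event $\Omega$, of probability at least $1-n^{-2\beta}$, on which each of these statistics, over a cell or subcell $I$, is within $C(\sqrt{ML/|I|}+L/|I|)$ of its mean.

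The mean of the screening statistic is at most $M$. It is at least $(1-C\zeta)M$ for $g_a$ when $a$ maximizes $F$. Thus, on $\Omega$ and for large $A$,
$$M\le2m\ \Longrightarrow\ \tau\text{ passes the screen}\ \Longrightarrow\ M\le4m.\tag{4}$$
When $M\le4m$, we have on $\Omega$
$$|S_I-ES_I|\le C\nu m/A,\qquad |T_j-ET_j|\le Cm\zeta\sqrt L.\tag{5}$$

**Step 2: an admissible curve stays on one flank.** Work on $\Omega$, and let $(\tau,g,z)$ be admissible. On a cell, $u$ is within $\zeta$ of the polynomial $P=(g-f_j)/w$. By (ii) and (5), the average of $F'(P)$ over each subcell is at least $3\nu m/4$.

Let $V=\sup|P'|$ in the local coordinate, and suppose $V>1$. By Remez's inequality, the set where $|P'|<V^{1/p}$ has measure at most $CV^{-1/p}$; it is empty if $p=1$. Its complement is a bounded number of intervals on which $P'$ is monotone. Integrating $F'(P)=(F(P))'/P'$ by parts on these gives
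$$\Big|\int_0^1F'(P)\,dt\Big|\le CmV^{-1/p}.$$
Hence $V\le C\nu^{-p}$ in all cases, and $P$ varies by at most $C\nu/A$ on each subcell. It follows that $F'(u(x))\ge2\nu m/3$ for every $x$.

Therefore $F'\ge\nu m/2$ on the $c\nu$-neighbourhood $U$ of the range of $u$. By (i), $U$ is an interval. By (iii), (3) and (5), $z$ is within $CA^{-1/2}\nu^2m$ of the average of $F(u)$ over $I_1$. Thus $z=F(a)$ for some $a\in U$.

Using the $L_2$ norm in the local coordinate of $I_j$, we obtain
$$\tfrac12\nu m\|u-a\|^2\le\int(F(u)-z)(u-a)\,dt\le|ET_j-ze|\,(\|u-a\|+\zeta)+Cm\zeta\|u-a\|.$$
Norms on polynomials of degree $p$ are equivalent, so
$$\sup_{I_j}|u-a|\le\frac C\nu\Big(\frac{|ET_j-ze|}m+\zeta\Big)\le\frac{CA\zeta\sqrt L}\nu\le\frac14.\tag{6}$$
With (3), this gives $\operatorname{osc}(\hat g-f)\le\hat W$. Replacing $\hat g$ by zero when $d(\hat g,0)>2$ increases neither loss, because $\operatorname{osc}f\le1$. This proves the coverage claim.

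**Step 3: a good flank exists.** Let $w_0$ be the least power of two above $\sigma+C_1k^{-\beta}L^{\beta+1/2}$, with $C_1$ large. Put $D=k/w_0$ and $w_1=n/D$. Then $M_{w_0}\ge k/6$.

For dyadic $w\in[w_0,12w_1]$, let $\nu_w$ be the largest power of two below
$$c_0\max(w_0/w,\ w/w_1)^{1/(45p)},$$
where $c_0(\beta)$ is small enough that $\sum_w\nu_w\le1/8$. The refinement equation of the B-spline gives
$$F_{2w}(a/2)=\frac18\sum_{l=-2}^2\binom4{l+2}F_w(a-l).$$
If $\max F_w'<2\nu_wM_w$, take $a$ two units to the left of a maximizer of $F_w$. This yields $M_{2w}\ge2(1-4\nu_w)M_w$.

As long as this happens at all earlier scales, $M_w\ge Dw/12$. It cannot happen at every scale up to $12w_1$, since $M_w\le n$. So there are $w\in[w_0,12w_1]$ and $a^*$ with
$$M_w\ge Dw/12,\qquad F_w'(a^*)\ge2\nu_wM_w.$$

Take $\nu=\nu_w$ and a dyadic $m\in(M_w/2,M_w]$, and call this triple $\tau^*$. Since $\theta-3/5>1/15$,
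$$\rho^*:=\rho(\tau^*)\le C\nu^{-3}(w/w_1)^{\theta-3/5}(n/D^2)^\theta\le C(n/D^2)^\theta.$$
The remaining claims are trivial unless $r_+$ is below a small constant. We may therefore assume $\rho^*\le Cr_+\le1$. Moreover,
$$mh\ge\tfrac12(mw^{1/\beta})^\theta\ge cC_1^{\theta/\beta}(w/w_0)^\theta L\ge A^3\nu^{-p-3}L .$$
Thus $\tau^*$ is eligible.

Let $z^*$ be the integer nearest $F(a^*)$. Then $|ET_j(g_{a^*})-z^*e|\le Cm\zeta$. By (3)–(5), $(\tau^*,g_{a^*},z^*)$ is admissible on $\Omega$, with $\Lambda\le C\rho^*L$. This proves the bound on $\hat W$.

**Step 4: the risk.** For an eligible $\tau$ with $M\le4m$ and an integer $b$, define
$$Y_{\tau,b}=\frac h{(m\zeta)^2}\sum_j\sup_\pi\big|(T_j-ET_j)(f_j+wb+w\pi)\big|^2,$$
where $\pi$ ranges over polynomials of degree at most $p$ with $\sup|\pi|\le1$.

Only observations with $x_i\in I_j$ and $|\eta_i/w-b|\le4$ contribute to the $j$th term. Their number $N$ satisfies $EN^4\le C(mh)^4$. The summands are Lipschitz in $\pi(t_i)$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give
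$$E\sup_\pi|T_j-ET_j|^8\le Ch^{-8}EN^4\le C(m\zeta)^8.$$
By Jensen's inequality, $EY_{\tau,b}^4\le C$.

Let $b^*$ be the integer nearest $a^*$. On $\Omega$, the minimum of (2) is at most $\bar\Lambda=C\rho^*(1+Y_{\tau^*,b^*})$, and $E\bar\Lambda^4\le C\rho^{*4}$.

For the selected triple, let $b$ be the integer nearest the point $a$ of Step 2. Since $F'(a)\ge\nu m/2$, at least $c\nu m$ offsets lie within $3w$ of $wb$. Hence $b$ belongs to a deterministic set, depending on $\tau$, of size at most $Cn/(\nu m)$. By (6) and (3),
$$d^2(\hat f,f)\le C\bar\Lambda+C\nu(m/n)^{3/5}\rho(\tau)\,Y_{\tau,b},\qquad \rho(\tau)\le\bar\Lambda.$$
Sum over the possible triples, and apply the Cauchy–Schwarz and Markov inequalities:
$$E\,d^2(\hat f,f)1_\Omega\le C\rho^*+C\sum_{m,\nu}\nu^{1/2}\Big(\frac mn\Big)^{1/10}\sum_w\rho(\tau)\min\Big\{1,\frac{\rho^{*2}}{\rho(\tau)^2}\Big\}\le C\rho^*.$$
The last step holds because all three sums are geometric. The complement of $\Omega$ contributes at most $9n^{-2\beta}$. ∎

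### 6.2 Removing the logarithm

We prove $R\le C(r+k^{-2\beta}L^C)$. By Theorem 1, we may assume that $n$ is large, $r$ is below a small constant, $\sigma\le k^{-\beta}L^{\beta+1/2}$ and $k\le n/L^{\beta+1}$. In particular, $k\ge n^{1/(2\beta+2)}$. Condition on offsets of which at least $k/2$ lie in $[-2\sigma,2\sigma]$. Every output below has bounded loss, so events of probability $O(n^{-2\beta})$ are *negligible*.

Choose a small constant $\delta$ and then a large constant $A_1$. Put $v=2\sigma+A_1k^{-\beta}$. Take powers of two with
$$vL^{\beta+1}\le W<2vL^{\beta+1},\qquad \delta kW/(2v)<m\le\delta kW/v.$$
The triple $(W,m,1)$ is eligible, since its $\rho$ is at most $(nW^2/m^2)^\theta\le Cr$ and its $mh$ is at least $cL^2$.

If this triple fails the screen, output $\hat f$. On $\Omega$ this requires $M_W>2m$, so that $2m$ offsets lie in an interval of length $4W$. Theorem 1 then bounds the risk by $C(nW^2/m^2)^\theta\le Cr$.

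If it passes, (4) allows us to assume that
$$\text{every interval of length }\ell\ge W\text{ holds at most }C\delta k\ell/v\text{ offsets.}\tag{7}$$
Now use cells of length $h=1/\lceil v^{-1/\beta}\rceil$, each with $3p$ equal subcells, and put $q=\lceil L\rceil$. Then $h^\beta\le v$, and $kh\ge A_1^{1/\beta}/2$ is as large as we wish. Let $c_1=1/(1200p)$.

A *bundle* is a function $g\in\mathcal H_\beta$ together with a set $\mathcal A$ of at most $q$ numbers, such that every subcell has at least $c_1qkh$ observations with $\operatorname{dist}(y_i-g(x_i),\mathcal A)\le v$. If a bundle exists, output its $g$. Otherwise output a $g\in\mathcal H_\beta$ for which every run of $q$ consecutive cells has at least $qkh/4$ observations with $|y_i-g(x_i)|\le v$. The true $f$ has this property outside a negligible event. If no function has it, output zero.

It suffices to show that $u=g-f$ has oscillation at most $L^Cv$. We use the following consequence of Taylor's theorem and Lagrange interpolation.

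**(E)** Suppose that, in an interval of length at most $Cq^2h$, the function $u$ is within $L^Cv$ of one constant at $p+1$ points spaced at least $ch$ apart. Then its oscillation on that interval is at most $L^{C'}v$.

We also use Chernoff's bound $P(X\ge x)\le2^{-x}$ for a sum $X$ of independent indicators and $x\ge10EX$.

**Case 1: a bundle exists.** Move a constant from $g$ into $\mathcal A$ so that $u(0)=0$. Discard elements of $\mathcal A$ farther than 3 from every offset, and round the others to $v\mathbb Z$. This leaves $n^{Cq}$ possible sets. On each cell $I$, approximate $u$ within $(p+3)v$ by one of $n^C$ polynomials $P_I$ of degree at most $p$.

Put $v'=(p+5)v$. Let $R_I$ be the $v'$-neighbourhood of $P_I(I)$, and define
$$\Phi(s)=\#\{i:\operatorname{dist}(\eta_i-s,\mathcal A)\le v'\}.$$
By (7), the average of $\Phi$ over any interval of length at least $W$ is at most $C\delta qk$. Call $I$ *light* if the average of $\Phi$ over $R_I$ is at most $\sqrt\delta\,qk$.

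Some subcell $I'$ is at distance at least $h/(3p)$ from all complex roots of $P_I'$. On it, $|P_I'|\ge c\operatorname{osc}_I(P_I)/h$. Therefore
$$\int_{I'}\Phi(P_I(x))\,dx\le\frac{Ch}{|R_I|}\int_{R_I}\Phi .\tag{8}$$
If $\operatorname{osc}_IP_I\ge v$, this follows by a change of variables. Otherwise, each offset contributing on the left contributes at least $v'\ge c|R_I|$ to the integral on the right.

An observation counted by the bundle satisfies $\operatorname{dist}(\eta_i-P_I(x_i),\mathcal A)\le v'$. The expected number of such observations in $I'$ is the left side of (8). For a light cell and small $\delta$, it is at most $c_1qkh/10$. A union bound over $\mathcal A$, $q$ cells and their polynomials shows that some bundle has $q$ light cells with probability at most $n^{Cq}2^{-c_1q^2kh}$. This is negligible.

So fewer than $q$ cells are light. Every run of $q$ cells then contains a cell that is not light, and that cell has $|R_I|<W$. By (E), $|R_I|\le L^Cv$ for all cells.

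The union $Q$ of the $R_I$ is an interval containing the range of $u$. Suppose $|Q|\ge W$, and choose a subcover with overlap at most two. Its members that are not light have total length at most $C\sqrt\delta\,|Q|\le|Q|/2$. Hence $|Q|\le2qL^Cv$, as required.

**Case 2: no bundle exists.** Call a bin $[lv,(l+1)v)$ *heavy* if it holds at least $k/200$ offsets. If there were $q$ heavy bins, then $f$ and their centres would form a bundle outside a negligible event. We may therefore assume that there are fewer than $q$.

The possible restrictions of $u$ to a run of $q$ cells have a uniform $v$-net of size $e^{Cq}$. Indeed, the Taylor polynomial requires $n^C$ choices, because $u$ lies within 3 of some offset. After rescaling, the remainder lies in a Hölder ball of radius $Cq^\beta v$, whose $v$-entropy is at most $Cq$ (Kolmogorov and Tikhomirov, 1959).

Suppose that $u$ stays farther than $3v$ from all heavy bins on the run, and let $\bar u$ be its approximant. The expected number of observations in the run with $|\eta_i-\bar u(x_i)|\le2v$ is then at most $qkh/40$, while the observed number is at least $qkh/4$. A union bound makes this negligible. Thus $u$ comes within $3v$ of a heavy bin on every run.

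Among $(2p+1)q$ consecutive disjoint runs, one bin is approached in at least $2p+1$ runs, so (E) applies. The range of $u$ therefore lies within $L^Cv$ of the heavy bins. Being an interval, it has length at most $CqL^Cv$. ∎

### 6.3 Hiding the clean observations

The next lemma is the main step in the lower bound. Using a random fine-scale component of $f$ to imitate noise is familiar from variance estimation (Wang et al., 2008). Here we need components at all scales, together with a truncated second moment calculation.

**Lemma 1.** *For $\beta>1$ there are constants $\iota,A_2,C>0$ with the following property. For every $H\ge1$ there is a random function $X$ on $\mathbb R$, vanishing outside $[0,H]$, such that $|X|\le CH^{\beta-\iota}$ and $X^{(p)}$ is $(\beta-p)$-Hölder with constant $C$.*

*Let $\mu$ be any fixed continuous function, and let $Y$ be a bounded interval containing all possible values of $\mu+X$ on $[0,H]$. Let $\Pi$ be an independent unit Poisson process on $[0,H]$. Adding the points $(t,\mu(t)+X(t))$, $t\in\Pi$, to an independent Poisson process of intensity $A_2$ on $[0,H]\times Y$ changes its law by at most $0.1$ in total variation.*

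*Proof.* For a small $\iota>0$, put
$$a(\ell)=\ell^\beta\min(\ell,1/\ell)^\iota,\qquad \omega(\ell)=\ell^{-1}\min(\ell,1/\ell)^\iota .$$
Note that $\int_0^\infty\omega=2/\iota$. Let $\chi$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$. Define
$$X(t)=\sum_{\ell,v}a(\ell)\Big(U_{\ell,v}+U'_{\ell,v}\frac{t-v}\ell\Big)\chi\Big(\frac{t-v}\ell\Big).$$
The sum runs over $\ell\in2^{\mathbb Z}$ and $v\in\ell\mathbb Z$ with $[v-2\ell,v+2\ell]\subset[0,H]$. The coefficients are independent and uniform on $[-1,1]$. Summing over $\ell$ gives the stated bounds on $X$.

*Joint densities.* Fix $t_1<\dots<t_N$ in $(0,H)$. These points and the two endpoints determine $N+1$ gaps. Remove a largest gap. This leaves two chains, each starting at an endpoint. List the points of the left chain and then those of the right chain, each from its endpoint inwards. In a chain, write the successive gaps as $\delta_1,\delta_2,\dots$, and put $\delta_0=0$ and $\bar\delta_j=\max(\delta_j,\delta_{j-1})$.

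The $j$th point $t$ of a chain is at distance at least $\bar\delta_j$ from both endpoints and from all earlier points, except possibly its predecessor $t'$. Choose a dyadic $\ell\in(\bar\delta_j/8,\bar\delta_j/4]$ and $v\in\ell\mathbb Z$ with $|t-v|\le\ell$. If $\delta_j>3\ell$, the function $\chi((\cdot-v)/\ell)$ vanishes at all earlier points and equals one at $t$. Otherwise, its product with $(\cdot-t')/\ell$ vanishes at all earlier points and has absolute value $\delta_j/\ell$ at $t$. Either function combines the two basis functions at $(\ell,v)$ with coefficients of norm at most $5/a(\ell)$.

Evaluate the at most $2N$ basis functions so chosen at the $N$ points, obtaining a matrix with $N$ rows. The distance of the row for $t$ from the span of the earlier rows is at least
$$c\,a(\bar\delta_j)\,\delta_j/\bar\delta_j\ \ge\ c\,a(\delta_j)(\bar\delta_j/\delta_j)^{\beta-1-\iota}.$$
By the Cauchy–Binet formula, some $N\times N$ minor is in absolute value at least $2^{-N}$ times the product of these distances. Condition on all coefficients outside that minor. It follows that the heights $(\mu+X)(t_i)$ have a joint density $\pi_{\mathbf t}$ with
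$$\|\pi_{\mathbf t}\|_\infty\le C^N\prod_{\text{chains}}\prod_ja(\delta_j)^{-1}(\delta_j/\bar\delta_j)^{\beta-1-\iota}.\tag{9}$$

*Truncation.* Call a finite set *regular* if every subset satisfies $\prod_{j\le N}\omega(\delta_j)\le B^N$, where $N$ is the size of the subset and its gaps are measured successively from either endpoint. Subsets of regular sets are regular. By Markov's inequality, $\Pi$ fails to be regular with probability at most $2\sum_{N\ge1}(2/(\iota B))^N$. This is at most $0.05$ for a large constant $B$.

Consider one chain of a regular set of size $N$. Call a gap *short* if it is at most one, and *long* otherwise. For each maximal run of long gaps that is followed by a short gap, take its largest gap. Let $\Gamma$ be the product of these gaps. Telescoping gives $\prod_j\bar\delta_j/\delta_j\ge\Gamma$.

Now delete the points that do not border a short gap. Each such run merges into one gap, and the product of the merged gaps is at most $2^N\Gamma$. Regularity gives
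$$\prod_{\rm short}\delta_j^{-(1-\iota)}\le C^N\Gamma^{1+\iota}.$$
Raise this to the power $(\beta-1+2\iota)/(1-\iota)$. The chain's factor in (9) is then at most
$$C^N\,\Gamma^{\kappa}\prod_{\rm short}\delta_j^{-1+\iota}\prod_{\rm long}\delta_j^{-\beta+\iota},\qquad \kappa=\frac{(1+\iota)(\beta-1+2\iota)}{1-\iota}-(\beta-1-\iota).$$
Here $\kappa>0$, and $\kappa\to0$ as $\iota\to0$. Since $\beta>1$, we can fix $\iota$ so that $\beta-\iota-\kappa\ge1+\iota$. Because $\Gamma\le\prod_{\rm long}\delta_j$, the factor is at most $C^N\prod_j\omega(\delta_j)$.

Sum over the $N+1$ positions of the largest gap, and integrate over the other gaps:
$$\int_{t_1<\dots<t_N}1\{\mathbf t\text{ regular}\}\,\|\pi_{\mathbf t}\|_\infty\,d\mathbf t\le C^N.\tag{10}$$

*Second moment.* Condition $\Pi$ to be regular, at a cost of $0.05$ in total variation. The added points then have Janossy densities
$$j(\mathbf t,\mathbf y)=e^{-H}1\{\mathbf t\text{ regular}\}\,\pi_{\mathbf t}(\mathbf y)/P(\Pi\text{ regular}).$$
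By the multivariate Mecke formula (Last and Penrose, 2017), the likelihood ratio against the background process is $Z=\sum_SA_2^{-|S|}j(S)$, summed over subsets $S$ of the observed configuration. Split each pair of subsets into its intersection $T$ and two remainders. The same formula gives
$$EZ^2=\sum_{N\ge0}\frac{A_2^{-N}}{N!}\int_{|T|=N}\varrho(T)^2\,dT,\qquad \varrho(T)=\sum_{l\ge0}\frac1{l!}\int_{|S|=l}j(T\cup S)\,dS.$$
Since regularity passes to subsets,
$$\varrho(\mathbf t,\mathbf y)=\pi_{\mathbf t}(\mathbf y)\frac{P(\Pi\cup\mathbf t\text{ regular})}{P(\Pi\text{ regular})}\le\pi_{\mathbf t}(\mathbf y)1\{\mathbf t\text{ regular}\}.$$
By (10), $EZ^2\le\sum_{N\ge0}(C/A_2)^N\le1.01$ for large $A_2$. The remaining total variation distance is at most $\frac12\sqrt{EZ^2-1}\le0.05$. ∎

### 6.4 The lower bound in Theorem 2

We use Assouad's argument (Tsybakov, 2009). Fix a nonzero smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$. For $h=1/J$, a small constant $b$ and independent random signs $\xi_j$, let
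$$f(x)=bh^\beta\sum_{j=1}^J\xi_j\varphi(Jx-j+1)+f_1(x).$$
Here $f_1\in\frac12\mathcal H_\beta$ is independent of the signs and satisfies $\|f_1\|_\infty\le bh^\beta\|\varphi\|_2^2/(2\|\varphi\|_1)$. Draw the $\gamma_i$ independently from a law $G$ with mass at least $\alpha=\min(1,10k/n)$ at zero.

Suppose that flipping any one sign changes the law of the data, averaged over $f_1$ and $\gamma$, by at most $1/2$ in total variation. Then
$$R\ge cb^2h^{2\beta}.\tag{11}$$
Indeed, conditioning $\gamma$ to have at least $k$ zeros changes each law by at most $e^{-4}$. The sign of an estimator's inner product with the $j$th bump therefore differs from $\xi_j$ with probability at least $1/5$. Each such error contributes at least $cb^2h^{2\beta+1}$ to the loss.

**The term involving $\sigma$.** Let $\sigma>0$ and $f_1=0$. Let $\psi$ be the density proportional to $(\sin(x/4)/x)^4$, and write $\psi_a=\psi(\cdot/a)/a$. The density $\psi$ has finite variance and finite Fisher information, and its characteristic function vanishes outside $[-1,1]$. Give the errors the density $\psi_a$ with $a=c\sigma$.

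If $\alpha\le\psi(0)$, put $w=a\psi(0)/\alpha\ge a$, and let $G$ give mass $a\psi_w(ja)$ to $ja$ for $j\in\mathbb Z$. By Poisson summation, $G$ is a probability law whose characteristic function agrees with that of $\psi_w$ on $[-1/a,1/a]$. The offsets therefore have density $\psi_w*\psi_a$. If $\alpha>\psi(0)$, take $\gamma=0$ and $w=a$.

In both cases $w\asymp\sigma n/k$, and the offsets have Fisher information at most $C/w^2$. Take $J=\lceil(n/w^2)^{1/(2\beta+1)}\rceil$. A flip then has squared Hellinger distance at most $Cnb^2h^{2\beta+1}/w^2\le Cb^2$. So (11) gives $R\ge c\min\{1,(n\sigma^2/k^2)^\theta\}$.

For Gaussian errors we use discrete Gaussian shifts, as Diakonikolas et al. (2025) do in linear regression. Work in units of $\sigma$, and assume that $\alpha$ is small; otherwise take $\gamma=0$. Put $a=(\log(e/\alpha))^{-1/2}$ and $w=a/(4\alpha)\ge1$. Give $ja$ mass proportional to $\exp(-j^2a^2/(2w^2))$, so that the mass at zero is at least $\alpha$. With $s=w^2/(1+w^2)\ge1/2$, Poisson summation shows that the offset density is proportional to
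$$e^{-x^2/(2+2w^2)}\sum_{l\in\mathbb Z}e^{-2\pi^2l^2s/a^2}\cos(2\pi lsx/a).$$
The logarithmic derivative of the sum is $O(\alpha)$. The Fisher information is therefore at most $C\alpha^2\log(e/\alpha)$, and the preceding argument gives the Gaussian claim for this term.

**The term involving $k^{-2\beta}$.** Take $\epsilon=0$. Adding independent noise cannot increase total variation, so the bound will hold for every error law. The risk is nonincreasing in $k$, so we may assume $k\ge n^{1/(2\beta+2)}$.

Let $C_0$ be a large constant. If $n\le C_0k$, take $\gamma=0$, $f_1=0$ and $J=2n$. Each cell is empty with probability at least $1/2$, so (11) gives $R\ge cn^{-2\beta}$, which suffices.

Otherwise put
$$\lambda=20k,\qquad J=\lceil(k^{2\beta+2}/n)^{1/(2\beta+1)}\rceil,\qquad H=\lambda h\ge10(n/k)^{1/(2\beta+1)}.$$
On the cell with left end $x^0$, let $f_1(x)=c_2\lambda^{-\beta}X(\lambda(x-x^0))$, using independent copies of the function in Lemma 1. A small constant $c_2$ ensures that $f_1\in\frac12\mathcal H_\beta$. Also $\|f_1\|_\infty\le Ch^\beta H^{-\iota}$, which is small enough if $C_0$ is chosen after $b$.

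Now let $\psi$ be a density that is constant and positive on $[-1,1]$, with $\sqrt\psi$ smooth and compactly supported. Let $G$ put mass $\alpha$ at zero and spread the rest with density $\psi_w$, where $w$ is defined by
$$2n(1-\alpha)\psi(0)/w=A_2\lambda^{\beta+1}/c_2 .$$
Then $w\asymp n/k^{\beta+1}$ and $nh^{2\beta+1}/w^2\le C$. Since $nh\ge1$, we have $\|f\|_\infty\le w/2$ for small $b$.

Give the statistician a Poisson$(2n)$ number of observations. This reproduces the original sample except with probability $e^{-cn}$, and it makes the cells independent given the signs. Fix one cell and consider two regions.

- Inside the strip $|y|\le w/2$, the outliers form a homogeneous Poisson process that does not depend on $f$. Rescale $x$ by $\lambda$ and $y$ by $\lambda^\beta/c_2$. The outliers then have intensity $A_2$, and the clean observations have unit rate. By Lemma 1, deleting the clean observations changes the law by at most $0.1$.
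- Outside the strip, for every fixed $f$, the squared Hellinger distance from the process with $f=0$ is at most $Cnh\|f\|_\infty^2/w^2\le Cb^2$.

The two regions are independent given $f$. Replace the outer process by its version with $f=0$, and then average over $f_1$. For either sign, the data in the cell are within $0.1+Cb$ of one common law. A flip therefore changes the law of the original sample by at most $0.2+Cb+e^{-cn}\le1/2$, and (11) gives $R\ge c(n/k^{2\beta+2})^\theta$.

The two terms together give $R\ge cr$. ∎
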